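# Binarizing Two-Layer Networks in Place: ProxSGD Finds ±1 Weights and Activations at Vanishing Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much training loss a neural network must give up when its weights and hidden activations are restricted to ±1. Consider two-layer networks with $d$ inputs, $k\le d$ hidden units and $n=kd$ hidden weights, trained on $m$ random binary inputs. We prove that the cost vanishes when $d\log d\ll m\ll n$. Specifically, every real-valued error-function network with hidden weights in $[-d^{-1/2},d^{-1/2}]$ is reproduced on the training set, with mean error $o(1)$, by a network with ±1 hidden weights, sign activations, the same width and the same output layer. Every hidden unit changes by a constant amount, so the errors must cancel across neurons. The binary network is found in polynomial time by ProxSGD with batch size one, an increasing concave penalty and a small dither. The condition $m\ll n$ is optimal up to logarithmic factors.

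## 1 Introduction

Training a two-layer binary neural network (BNN) is the discrete problem

$$
\underset{b\in\{\pm1\}^{k\times d}}{\text{minimize}}\quad \frac1m\sum_{a=1}^m\ell_a\big(N(b;\xi_a)\big),\qquad N(b;\xi)=\frac1{\sqrt k}\sum_{i=1}^k c_i\,\sigma_i(\langle b_i,\xi\rangle). \tag{1}
$$

Here $\xi_a\in\{\pm1\}^d$ is the $a$-th input, the loss $\ell_a$ encodes its label, and the output weights $c_i\in[-1,1]$ are fixed. The main case is $\sigma_i=\operatorname{sign}$. Throughout, $n=kd$.

One approach is to relax the weights to real numbers and penalize non-binary values (Bai et al., 2019; Nagel et al., 2020). Yang et al. (2020) trained such a model with ProxSGD, a proximal stochastic gradient method with momentum. On MNIST their binary network came close to full precision and outperformed the straight-through method of Courbariaux et al. (2016). Their theorem, however, only shows that limit points are stationary for the relaxed problem. It leaves open whether a good binary network of the given size exists, and whether a gradient method finds one.

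Error bounds for quantization mostly concern linear problems. Layerwise analyses round the weights of each neuron so as to preserve its pre-activations (Lybrand & Saab, 2021; Chee et al., 2023; Zhang et al., 2025). For $m\gg d$ random inputs, the data matrix has no approximate kernel in which to hide this rounding error. DiscQuant (Chee et al., 2025) rounds the whole network and exploits $n\gg m$, but its guarantee concerns the first-order Taylor expansion on a fine grid. None of these bounds controls the replacement of smooth activations by signs.

Guarantees for training address other questions. Specialized algorithms fit a single binary neuron to linearly many random examples (Kim & Roche, 1998; Abbe et al., 2022). Bartan & Pilanci (2021) treat quadratic activations by semidefinite programming and sampling. Jeong et al. (2025) show that the straight-through estimator recovers planted binary weights from polynomially many Gaussian samples.

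We prove that a given real network can be binarized in place. Let

$$
N_{\rm real}(w;\xi)=\frac1{\sqrt k}\sum_{i=1}^kc_i\operatorname{erf}\!\big(\langle w_i,\xi\rangle/\sqrt2\big),\qquad \|w_i\|_\infty\le d^{-1/2}. \tag{2}
$$

For random inputs and every such network, including one trained on those inputs, ProxSGD finds a sign network with

$$
\frac1m\sum_{a=1}^m\big|N(b;\xi_a)-N_{\rm real}(w;\xi_a)\big|\le C\left[\Big(\frac mn\Big)^{1/10}+\Big(\frac{d\log d}{m}\Big)^{1/2}\right]. \tag{3}
$$

No neuron is added, the network is not linearized, and nothing is assumed about its tangent kernel. To our knowledge, such a binary network was not previously known to exist.

Section 2 bounds the loss of the final ProxSGD iterate by an integral of curvatures. Section 3 gives the main result, which shows that this integral is small for two-layer networks with any bounded monotone activation. It also gives a lower bound for $m\gtrsim n\log^3d$.

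## 2 The proposed algorithm

**Background and setup.** Let $\mathbb X=[-1,1]^n$, and define

$$
D(x)=\operatorname{diag}(1-x_j^2),\qquad P(x)=\operatorname{tr}D(x)=n-\|x\|^2 .
$$

The penalty $P$ vanishes exactly at the binary points. In this section $f=\frac1m\sum_af_a$ is any loss such that each $f_a$ is $C^3$ near $\mathbb X$, with its first three derivatives bounded on $\mathbb X$ in operator norm by $L\ge1$.

**Definition 1.** A nonincreasing function $\Lambda:(0,n]\to[0,\infty)$ is a *curvature profile* of $f$ if, for every $x\in\mathbb X$ with $P(x)>0$, there is a matrix $\Gamma$ such that

$$
0\preceq\Gamma\preceq D(x),\qquad \operatorname{tr}\Gamma\ge P(x)/4,\qquad \langle\nabla^2f(x),\Gamma\rangle\le\Lambda(P(x))\operatorname{tr}\Gamma. \tag{4}
$$

One may view $\Gamma$ as the covariance of a random move of the undecided weights. Condition (4) asks for one such move with small average curvature.

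**The algorithm.** We apply ProxSGD to $F_\mu=f+\frac\mu2P$ on $\mathbb X$ and increase $\mu$ linearly. Below, $\operatorname{clip}$ is the projection onto $\mathbb X$.

> **Algorithm 1: Annealed ProxSGD**
>
> **Input:** $x(0)\in\mathbb X$, stepsize $\epsilon$, dither size $\omega$.
> Set $v(-1)=0$, $\rho=\epsilon^{2/3}$, $T=\lceil\epsilon^{-8/5}\rceil$, $\tau=20L$ and $\mu(t)=8Lt/T$.
>
> **For** $t=0,\dots,T$:
> 1. Draw a uniform example $a$ and set $g(t)=\nabla f_a(x(t))-\mu(t)x(t)$.
> 2. Set $v(t)=(1-\rho)v(t-1)+\rho g(t)$.
> 3. Draw $z(t)$ uniformly from $[-\omega,\omega]^n$ and set $\widehat x(t)=\operatorname{clip}\big(x(t)-v(t)/\tau+z(t)\big)$.
> 4. Set $x(t+1)=x(t)+\epsilon(\widehat x(t)-x(t))$.
>
> **Output:** $\widehat x(T)$.

All draws are independent. Apart from the dither $z(t)$, these are the four steps of Yang et al. (2020), with constant stepsizes and gain.

**Theorem 1.** *For every $\delta\in(0,1)$ there are $\epsilon,\omega>0$, depending only on $(n,L,\delta)$ and with inverses polynomial in $(n,L,1/\delta)$, such that the following holds. For every $x(0)\in\mathbb X$ and every curvature profile $\Lambda$ of $f$, with probability at least $1-\delta$,*

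$$
\widehat x(T)\in\{\pm1\}^n\qquad\text{and}\qquad f(\widehat x(T))\le f(x(0))+\frac12\int_0^n\Lambda(p)\,dp+\delta .
$$

The proof is in Appendix A. The idea is that a stationary point with $\Lambda(P(x))<\mu$ has negative curvature within its face of the cube. ProxSGD spends little time near such points, so $P$ stays below $\Lambda^{-1}(\mu)$. Raising $\mu$ by $d\mu$ costs $P\,d\mu/2$, and these costs add up to $\frac12\int\Lambda$.

The algorithm does not need to know $\Lambda$, and it has no freezing or rounding step. The constant $1/2$ is attained by $f=\lambda\|x\|^2/2$ and $x(0)=0$.

Rounding by walking along nearly flat directions comes from discrepancy theory (Lovett & Meka, 2015; Bansal et al., 2022). Our accounting is closest to that of Pesenti & Vladu (2023), who compute the directions by linear algebra. Here they are found through noise, as in Pemantle (1990) and Ge et al. (2015). Constraints make saddle escape difficult in general (Kontogiannis et al., 2026). We only need directions within a face, and the damping in Step 4 averages the dithered projection into a smooth map.

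## 3 Binary neural networks

From now on $\xi_1,\dots,\xi_m$ are independent and uniform on $\{\pm1\}^d$. The letters $C$ and $c$ without subscripts denote positive universal constants.

### 3.1 The cost of binary training

For $x\in[-1,1]^{k\times d}$, write $b\sim x$ if $b$ has independent ±1 entries with mean $x$. We relax (1) through the *mean network*

$$
\bar N(x;\xi)=\mathbb E_{b\sim x}N(b;\xi),\qquad f(x)=\frac1m\sum_{a=1}^m\ell_a\big(\bar N(x;\xi_a)\big). \tag{5}
$$

Gaussian approximations of this relaxation are used in practice (Soudry et al., 2014; Baldassi et al., 2018; Shayer et al., 2018). The function $\bar N$ is multilinear in $x$, even for discontinuous activations. Its value and gradient can be computed in $O(kd^2)$ operations by convolving the laws of the $b_{ij}\xi_j$. At binary points, $f$ is exactly the objective in (1).

**Theorem 2 (main result).** *Let $d\ge3$, $k\le d$ and $d\log d\le m\le n$, and put $\alpha=m/n$. With probability at least $0.99$ over the inputs, the following holds simultaneously for all nondecreasing $\sigma_i:\mathbb R\to[-1,1]$, all $c_i\in[-1,1]$, all $x(0)\in\mathbb X$, and all $C^3$ losses with*

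$$
|\ell_a'|\le1,\qquad|\ell_a''|\le\beta,\qquad|\ell_a'''|\le\beta^2 .
$$

*(a) If $1\le\beta\le\alpha^{-1/4}$, then after $\operatorname{poly}(n,1/\delta)$ iterations Algorithm 1 outputs, with probability at least $1-\delta$, a binary $b$ with*

$$
f(b)\le f(x(0))+C\Big(\beta^{2/3}\alpha^{1/6}+\beta\,\frac{d\log d}{m}\Big).
$$

*(b) If $\sigma_i(s)=\tanh(s/\sqrt d)$ and $1\le\beta\le\alpha^{-1/2}$, the same holds with*

$$
f(b)\le f(x(0))+C\sqrt\alpha\,\log(e/\alpha).
$$

The proof is in Appendix B. For the logistic loss one can take $\beta=1$. Choosing $x(0)$ to minimize $f$ shows that the gap between (1) and its relaxation tends to zero when $d\log d\ll m\ll n$. More generally, any loss reached in the relaxation can be carried over to a binary network.

The difficulty is the nonlinearity of the network. Independent perturbations of the weights leave $\bar N$ unchanged in expectation, but they create fluctuations of order one. Restricting the perturbations to the kernel of the Jacobian removes these fluctuations. It also correlates the weights within each neuron, which creates a second-order drift in the outputs. A trace bound on this drift gives $\sqrt k\,\alpha$, which is too large once $m\ge d\sqrt k$. We use a uniform cancellation estimate for quadratic forms in the inputs to reduce it to $\sqrt\alpha$.

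### 3.2 Binarizing a real-valued network

**Corollary 1.** *In the setting and on the event of Theorem 2, let $d$ be odd and $\sigma_i=\operatorname{sign}$. For every network (2), Algorithm 1, applied to a smoothed absolute-error loss, finds a binary $b$ satisfying (3) with probability at least $1-\delta$ in $\operatorname{poly}(n,1/\delta)$ iterations.*

The proof is in Appendix C. If the $c_i$ are ±1, then every weight and hidden activation of the resulting network is binary. The targets in (3) may be as large as $\sqrt k$, so the corollary is not a statement about memorizing bounded labels.

Independent rounding does not give (3). For $w=0$ and $c_i=1$, it produces a normalized sum of $k$ independent signs, with expected absolute error at least $1/\sqrt2$.

### 3.3 The number of weights is the threshold

By (3), the error is polynomially small in $d$ when $d^{1+\Omega(1)}\le m\le n^{1-\Omega(1)}$. This fails once $m$ exceeds $n$ by a polylogarithmic factor, whatever algorithm is used.

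**Theorem 3.** *Let $d\ge C$ be odd, $k\le d/2-1$ and $m\ge Cn\log^3d$. Consider (2) with $c_i=1$ and $w_{ij}=(3d)^{-1/2}$. With probability at least $0.99$, every width-$k$ sign network (1), with any output weights in $[-1,1]$, satisfies*

$$
\frac1m\sum_{a=1}^m\big|N(b;\xi_a)-N_{\rm real}(w;\xi_a)\big|\ge c\,(\log d)^{-3/2}.
$$

The proof is in Appendix D.

## 4 Concluding remarks

For two-layer networks with $k\le d$ and $m\gg d\log d$ random inputs, binary weights and activations cost asymptotically nothing when the weights greatly outnumber the examples. ProxSGD finds the required cancellations between neurons from stochastic gradients alone.

The guarantees concern the training set and are relative to a relaxed starting point. The polynomial running time has a large degree, and we do not claim that the exponents $1/6$ and $1/10$ are sharp. The upper bounds use the inputs only through the three properties in Lemma 1. Extending them to deep networks, whose hidden features need not have those properties, remains open.

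## A Appendix: Proof of Theorem 1

Divide $f,\mu,\Lambda$ and $\delta$ by $\tau$. We may then assume

$$
\tau=1,\quad L=\tfrac1{20},\quad 0\le\mu\le\tfrac25,\quad\|\nabla^2F_\mu\|\le\tfrac12,\quad\delta\le\tfrac1{20}.
$$

Replacing $\Lambda$ by $\min(\Lambda,L)$, we may also assume $\Lambda\le1/20$. Set

$$
\gamma=\frac{\delta}{10n},\qquad\omega=\frac{\gamma^3}{64n},\qquad r=\epsilon^{1/4},\qquad\nu=\frac2{5T}.
$$

In this appendix, $O(\cdot)$ hides deterministic factors that are polynomial in $n$ and $1/\delta$ and independent of $\epsilon$. Every smallness requirement on $\epsilon$ is met by an inverse polynomial.

We write time as a subscript, with $F_t=F_{\mu_t}$ and $P_t=P(x_t)$. Let $\mathbb E_t$ condition on everything up to and including $v_t$, but not $z_t$. Write $\operatorname{Av}(Y)=T^{-1}\sum_{t<T}\mathbb EY_t$.

Define $\pi(s)=\mathbb E\operatorname{clip}(s+z)$, coordinatewise. Its derivative $\pi'(s)=\Pr(|s+z|\le1)$ is $1/(2\omega)$-Lipschitz and equals $1$ for $|s|\le1-\omega$. Put

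$$
s_t=x_t-\nabla F_t(x_t),\quad h_t=\pi(s_t)-x_t,\quad e_t=v_t-\nabla F_t(x_t),
$$

$$
d_t=\widehat x_t-x_t,\quad A_t=I-\nabla^2F_t(x_t),\quad K_t=\operatorname{diag}\pi'(s_t).
$$

Then $\frac12I\preceq A_t\preceq\frac32I$. Since $\mathbb E_td_t=\pi(s_t-e_t)-x_t$,

$$
\|\mathbb E_td_t-h_t\|\le\|e_t\|,\qquad \mathbb E_td_t=h_t-K_te_t+O(\|e_t\|^2). \tag{6}
$$

**Step 1: the momentum error.** This estimate is standard (Mokhtari et al., 2020). Let $\chi_t=g_t-\nabla F_t(x_t)$, which is bounded and conditionally centered. Let

$$
\Delta_t=\nabla F_{t+1}(x_{t+1})-\nabla F_t(x_t)=\epsilon\nabla^2F_t(x_t)d_t+O(\epsilon^{8/5}).
$$

Then

$$
e_{t+1}=(1-\rho)(e_t-\Delta_t)+\rho\chi_{t+1}. \tag{7}
$$

Young's inequality gives $\mathbb E\|e_{t+1}\|^2\le(1-\rho)\mathbb E\|e_t\|^2+O(\epsilon^2/\rho+\rho^2)$. Summing yields

$$
\operatorname{Av}(\|e\|^2)=O(\epsilon^{2/3}). \tag{8}
$$

**Step 2: descent.** We use a dithered version of the forward–backward envelope (Patrinos & Bemporad, 2013):

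$$
U(x,\mu)=F_\mu(x)+\mathbb E_z\min_{y\in\mathbb X}\Big\{\langle\nabla F_\mu(x)-z,y-x\rangle+\tfrac12\|y-x\|^2\Big\}.
$$

Write $U_t=U(x_t,\mu_t)$. The minimizer is $\operatorname{clip}(s_t+z)$, which is within $\|z\|$ of $\operatorname{clip}(s_t)$. Dropping the quadratic term gives the lower bound below, and taking $y=x$ gives the upper bound:

$$
F_t(x_t)-\sqrt n\|h_t\|-n\omega^2\le U_t\le F_t(x_t). \tag{9}
$$

Danskin's theorem gives $\nabla_xU=-A_th_t$ and $\partial_\mu U=P_t/2-\langle x_t,h_t\rangle$ at $(x_t,\mu_t)$. Both derivatives are $O(1)$-Lipschitz functions of $(x,\mu)$. With $\zeta_t=d_t-\mathbb E_td_t$, Taylor's formula and (6) give

$$
U_{t+1}-U_t\le-\frac\epsilon4\|h_t\|^2+\frac\nu2P_t-\epsilon\langle A_th_t,\zeta_t\rangle+O\big(\epsilon\|e_t\|^2+\nu\|h_t\|+\epsilon^2\big). \tag{10}
$$

Sum and take expectations. Since $U$ has oscillation $O(1)$ and $\epsilon T\asymp\epsilon^{-3/5}$, (8) implies

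$$
\operatorname{Av}(\|h\|^2)=O(\epsilon^{3/5}). \tag{11}
$$

The martingale in (10) therefore has total variance $O(\epsilon)$. By Doob's inequality, (8) and (11), there is a random $R\ge0$ with $\mathbb ER=O(\epsilon^{1/15})$ such that

$$
\max_{t\le T}U_t\le f(x_0)+\frac\nu2\sum_{t<T}P_t+R. \tag{12}
$$

**Step 3: epochs.** Start an epoch at time $0$. Start a new one whenever $(x_t,\mu_t)$ is at distance at least $r$ from its value at the start of the current epoch.

Within an epoch, the conditional expected increase of this squared distance is

$$
O\big(r\epsilon(\|h_t\|+\|e_t\|)+r\nu+\epsilon^2\big).
$$

The increases add up to at least $r^2$ in each completed epoch, and to a nonnegative number in the last. By (8) and (11), the number $J$ of epochs satisfies

$$
\mathbb EJ=O(\epsilon^{1/20})\,\epsilon T. \tag{13}
$$

Call an epoch with starting time $t_0$ *unstable* if

$$
\|h_{t_0}\|\le\omega,\qquad P_{t_0}\ge\gamma,\qquad\mu_{t_0}\ge\Lambda(P_{t_0})+\gamma .
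$$

**Step 4: an expanding direction.** Fix an unstable epoch and omit the subscript $t_0$. Let $S=\{j:|s_j|\le1-\omega\}$, so that $K_{jj}=1$ on $S$. For $j\notin S$ we have $|\pi(s_j)|\ge1-\omega$, and hence $1-x_j^2\le4\omega$.

Take $\Gamma=GG^\top$ from (4), and form $G_S$ by setting the rows of $G$ outside $S$ to zero. Then $\|G-G_S\|_F^2\le4n\omega$. Since $\operatorname{tr}\Gamma\ge\gamma/4$,

$$
\langle\nabla^2F,G_SG_S^\top\rangle\le-\gamma\operatorname{tr}\Gamma+\sqrt{4n\omega\operatorname{tr}\Gamma}\le-\frac\gamma2\operatorname{tr}\Gamma .
$$

Thus $(\nabla^2F)_{SS}$ has an eigenvalue at most $-\gamma/2$. It follows that $K^{1/2}AK^{1/2}$, and therefore $AK$, has an eigenvalue $1+\kappa$ with $\gamma/2\le\kappa\le1/2$. A corresponding unit eigenvector $w$ of $AK$ satisfies

$$
w^\top(KA-I)=\kappa w^\top,\qquad\|Kw\|\ge2/3. \tag{14}
$$

Conditioning on the event that clipping is inactive shows that $\operatorname{Var}\operatorname{clip}(s+z)\ge\omega^2\pi'(s)^3/3$ in each coordinate. By Jensen's inequality, $\sum_jw_j^2K_{jj}^3\ge\|Kw\|^3$. Throughout the epoch we therefore have

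$$
\operatorname{Var}_t(w^\top d_t)\ge\omega^2/11-O(r+\|e_t\|). \tag{15}
$$

**Step 5: unstable epochs take little time.** Keep $w,K,\kappa$ fixed during the epoch, and define

$$
q_t=w^\top h_t-\kappa\frac\epsilon\rho\,w^\top Ke_t .
$$

The second term cancels the first-order effect of the momentum error. Indeed, the Jacobian of $h$ in $x$ is $K_tA_t-I=KA-I+O(r)$, and $\epsilon/\rho\le r$. Equations (7) and (14) give

$$
q_{t+1}-q_t=\epsilon\kappa\,w^\top(d_t+Ke_t-K\chi_{t+1})+\epsilon\langle l_t,d_t\rangle+O(\epsilon^{8/5}),
$$

where $l_t$ is known at time $t$ and $\|l_t\|=O(r)$. In particular, $|q_{t+1}-q_t|=O(\epsilon)$. By (6),

$$
\mathbb E_t(q_{t+1}-q_t)=\epsilon\kappa q_t+O(\epsilon B_t),\qquad B_t=r(\|h_t\|+\|e_t\|)+\|e_t\|^2+\epsilon^{3/5}.
$$

Equations (8) and (11) give $\operatorname{Av}(B)=O(\epsilon^{11/20})$.

Let $\Sigma_t=\epsilon^{-2}\mathbb E_t(q_{t+1}-q_t)^2$. Since $\chi_{t+1}$ remains centered after conditioning on $z_t$, (15) gives

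$$
\gamma^2\omega^2/44-O(r+\|e_t\|)\le\Sigma_t\le\bar\Sigma
$$

for a deterministic $\bar\Sigma=O(1)$, which we take to be at least $1$.

Put $\lambda=4\bar\Sigma/\gamma$ and $\varphi(y)=\log(\lambda+y^2)$. Because $2\Sigma_t/\lambda\le\kappa$,

$$
\kappa y\varphi'(y)+\tfrac12\Sigma_t\varphi''(y)\ge\frac{\kappa y^2+\Sigma_t}{\lambda+y^2}\ge\frac{\Sigma_t}\lambda .
$$

The derivatives $\varphi'$ and $\varphi'''$ are bounded, so Taylor's formula yields

$$
\mathbb E_t\Big[\varphi\Big(\frac{q_{t+1}}{\sqrt\epsilon}\Big)-\varphi\Big(\frac{q_t}{\sqrt\epsilon}\Big)\Big]\ge\epsilon\Big[\frac{\gamma^2\omega^2}{44\lambda}-O\big(r+\|e_t\|+\epsilon^{-1/2}B_t\big)\Big]. \tag{16}
$$

Whether $t$ belongs to an unstable epoch is known at time $t$. Sum (16) over those times and take expectations. The increments telescope to $O(\log(1/\epsilon))$ in each epoch. By (13), the expected fraction of time spent in unstable epochs is $O(\epsilon^{1/20}\log(1/\epsilon))$.

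**Step 6: the loss.** Call $t$ *exceptional* if its epoch is unstable or $\|h_t\|>\omega/2$. Take $\epsilon$ sufficiently small. By Step 5, (11) and Markov's inequality, with probability at least $1-\delta$ we have $R\le\gamma$ and at most $\gamma T$ exceptional times. We work on this event.

Let $p^*(\mu)$ be the Lebesgue measure of $\{p\in(0,n]:\Lambda(p)>\mu\}$. If $t$ is not exceptional, then $\|h_{t_0}\|\le\omega/2+O(r)\le\omega$. Hence either $P_{t_0}<\gamma$ or $\Lambda(P_{t_0})>\mu_t-2\gamma$. In both cases,

$$
P_t\le p^*(\mu_t-2\gamma)+2\gamma. \tag{17}
$$

The function $p^*$ is nonincreasing and at most $n$, and $\int_0^\infty p^*=\int_0^n\Lambda$. For $\nu\le\gamma$ we obtain

$$
\nu\sum_{t<T}P_t\le\int_0^n\Lambda+5n\gamma. \tag{18}
$$

Choose a non-exceptional $t_1\in[T/2,3T/4]$. Since $\mu_{t_1}\ge1/5$, (17) gives $P_{t_1}\le2\gamma$. Thus $b=\operatorname{sign}(x_{t_1})$ satisfies $\|b-x_{t_1}\|\le2\gamma$. By (9), (12) and (18),

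$$
f(b)\le U_{t_1}+2\gamma\le f(x_0)+\frac12\int_0^n\Lambda+\delta .
$$

**Step 7: the output equals $b$.** Suppose $b_j=1$; the other case is symmetric. Whenever $t\ge t_1$ and $x_{t,j}\ge1/2$, we have $g_{t,j}\le-1/20$. Also, $|v_{t,j}|\le9/20$ at all times.

During the $\lceil3/\rho\rceil$ steps after $t_1$, the coordinate moves by less than $1/4$. At their end,

$$
v_{t,j}\le-\tfrac1{20}+\tfrac12e^{-3}\le-\tfrac1{40}.
$$

By induction this inequality persists, and $\widehat x_{t,j}\ge\min(1,x_{t,j}+1/80)$. After at most $\lceil40/\epsilon\rceil$ further steps, $\widehat x_{t,j}=1$ permanently. For small $\epsilon$ this happens before time $T$. $\square$

## B Appendix: Proof of Theorem 2

Write $\widehat{\mathbb E}$ for the average over the training inputs. Let $\mathcal U=\{-d+1,-d+3,\dots,d-1\}$ be the thresholds between the possible pre-activations.

**Lemma 1.** *If $m\ge d$, then with probability at least $0.995$ the following hold.*

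*(i) For all $y\in\mathbb R^d$, $\ \widehat{\mathbb E}|\langle y,\xi\rangle|\le C\|y\|$.*

*(ii) For all $Q\succeq0$,*

$$
\widehat{\mathbb E}\,|\langle Q,\xi\xi^\top-I\rangle|\le\sqrt2\|Q\|_F+C\sqrt{d/m}\,\operatorname{tr}Q .
$$

*(iii) For all $u\in\mathcal U$ and all $b,b'\in\{\pm1\}^d$ at Hamming distance $j$, the signs of $\langle b,\xi_a\rangle-u$ and $\langle b',\xi_a\rangle-u$ differ on at most a fraction $C(\sqrt{j/d}+d/m)$ of the inputs.*

*Proof.* We use the covariance estimate

$$
\mathbb E\Big\|\sum_{a\le m'}(\xi_a\xi_a^\top-I)\Big\|\le C(\sqrt{m'd}+d) \tag{19}
$$

(Vershynin, 2018, Theorem 4.7.1). With Markov's inequality, it gives (i).

For (ii), normalize $\operatorname{tr}Q=1$. The population mean is at most $\sqrt2\|Q\|_F$, by computing the variance. Let $\varepsilon_a$ be independent signs. By symmetrization and contraction (Ledoux & Talagrand, 1991), the expected supremum over $Q$ of the empirical mean minus the population mean is at most

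$$
\frac2m\,\mathbb E\Big\|\sum_a\varepsilon_a(\xi_a\xi_a^\top-I)\Big\|\le C\sqrt{d/m}.
$$

Here (19) is applied separately to the two sign classes. Markov's inequality gives (ii).

For (iii), write the two pre-activations as $Y+Z$ and $Y-Z$, where $Y$ and $Z$ are independent sums of $d-j$ and $j$ signs. Disagreement requires $|Y-u|<|Z|$. For $j\le d/2$, each atom of $Y$ has mass at most $\sqrt{2/d}$, so this event has probability at most $C\sqrt{j/d}$. For larger $j$ that bound is trivial. A binomial variable $X$ satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\mathbb EX$. Take $t=6\mathbb EX+20d$ and a union bound over the $d4^d$ triples $(u,b,b')$. $\square$

Fix inputs satisfying Lemma 1. The remaining estimates are deterministic.

In the next two lemmas, $x\in[-1,1]^d$ describes one neuron. Put $D=D(x)$, $V=\operatorname{tr}D$ and $M(x;\xi)=\mathbb E_{b\sim x}\sigma(\langle b,\xi\rangle)$. On the possible pre-activations, every nondecreasing $\sigma$ with values in $[-1,1]$ has the form

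$$
\sigma(s)=\text{const}+\sum_{u\in\mathcal U}p_u\operatorname{sign}(s-u),\qquad p_u\ge0,\quad\sum_up_u\le1. \tag{20}
$$

The quantities bounded below are convex in $\sigma$ and unchanged by adding a constant. For general $\sigma$, it therefore suffices to treat a single threshold.

**Lemma 2 (first derivatives).**

$$
\widehat{\mathbb E}\,[\nabla M^\top D\,\nabla M]\le C\Big(\sqrt{V/d}+\frac dm\min(1,V)\Big).
$$

*For $\sigma(s)=\tanh(s/\sqrt d)$, the left side is at most $V/d$.*

*Proof.* We have $\operatorname{Cov}_{b\sim x}(\sigma,b_j)=(1-x_j^2)\partial_jM$. Bessel's inequality gives $\nabla M^\top D\nabla M\le\operatorname{Var}_{b\sim x}\sigma$.

For a threshold, this variance is twice the probability that independent $b,b'\sim x$ give different signs. Their expected Hamming distance is $V/2$, and $\Pr(b\ne b')\le\min(1,V)$. Apply Lemma 1(iii) when $b\neq b'$, and then Jensen's inequality. For $\tanh$, use $|\partial_jM|\le d^{-1/2}$. $\square$

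**Lemma 3 (second derivatives).** *If $0\preceq Q\preceq D$ and $V\ge\sqrt d$, then*

$$
\widehat{\mathbb E}\,|\langle\nabla^2M,Q\rangle|\le\frac{C\,H(Q)}V,\qquad H(Q)=1+\sqrt{\operatorname{tr}Q}+\sqrt{d/m}\,\operatorname{tr}Q .
$$

*For $\sigma(s)=\tanh(s/\sqrt d)$, the bound is $CH(Q)/d$, with no restriction on $V$.*

*Proof.* Consider the characteristic function

$$
\Phi_\theta=\mathbb E_{b\sim x}e^{\mathrm i\theta\langle b,\xi\rangle}=\prod_j\phi_j,\qquad\phi_j=\cos\theta+\mathrm i\,x_j\xi_j\sin\theta .
$$

The modulus $|\phi_j|^2=1-(1-x_j^2)\sin^2\theta$ does not depend on $\xi$, and $|\Phi_\theta|\le e^{-V\sin^2\theta/2}$.

Let $0\le\theta\le\pi/4$. The matrix $W=\operatorname{diag}(|\phi_j|^{-2})$ satisfies $I\preceq W\preceq2I$, and

$$
(\xi_j/\phi_j)_j=W(\xi\cos\theta-\mathrm i\,x\sin\theta).
$$

Put $Q'=WQW$, and let $Q^\circ$ be its off-diagonal part. The Hessian of $\Phi_\theta$ has zero diagonal, and its off-diagonal entries are $-\sin^2\theta\,\Phi_\theta\,\xi_j\xi_l/(\phi_j\phi_l)$. Hence

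$$
\langle\nabla^2\Phi_\theta,Q\rangle=-\sin^2\theta\;\Phi_\theta\Big[\cos^2\theta\,\langle Q',\xi\xi^\top-I\rangle-\mathrm i\sin2\theta\,\langle Q^\circ x,\xi\rangle-\sin^2\theta\;x^\top Q^\circ x\Big].
$$

Both $Q'$ and its diagonal lie between $0$ and $4D$, and $x^\top Dx\le V$. Consequently,

$$
\|Q^\circ x\|\le8\sqrt V,\quad|x^\top Q^\circ x|\le4V,\quad\operatorname{tr}Q'\le4\operatorname{tr}Q,\quad\|Q'\|_F\le4\sqrt{\operatorname{tr}Q}.
$$

These matrices are the same for every training input, so Lemma 1(i) and (ii) apply. Absorbing the powers of $\sqrt V\sin\theta$ into the exponential gives

$$
\widehat{\mathbb E}\,|\langle\nabla^2\Phi_\theta,Q\rangle|\le C\sin^2\theta\;e^{-V\sin^2\theta/4}H(Q),\qquad0\le\theta\le\pi/4. \tag{21}
$$

For every $\theta$, bounding the entries separately gives

$$
|\langle\nabla^2\Phi_\theta,Q\rangle|\le e\,d^2e^{-V\sin^2\theta/2}. \tag{22}
$$

Since $\langle b,\xi\rangle-u$ is odd, the Dirichlet kernel integral shows that, for a threshold $u$,

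$$
M=\frac2\pi\int_0^{\pi/2}\frac{\operatorname{Im}(e^{-\mathrm i\theta u}\Phi_\theta)}{\sin\theta}\,d\theta. \tag{23}
$$

By (21), the range $\theta\le\pi/4$ contributes at most $CH(Q)/V$. By (22), the rest contributes at most $Cd^2e^{-V/4}\le C/V$.

For $\tanh$, use instead

$$
M=\int_0^\infty\frac{\operatorname{Im}\Phi_{t/\sqrt d}}{\sinh(\pi t/2)}\,dt .
$$

The range $t\le\pi\sqrt d/4$ contributes at most $CH(Q)/d$, and the rest at most $Cd^2e^{-c\sqrt d}\le C/d$. $\square$

**The curvature profile.** Return to the whole network. Let $V_i=d-\|x_i\|^2$ and $\eta=P(x)/n$, so the average of the $V_i$ is $\eta d$. With $\bar N_a=\bar N(x;\xi_a)$,

$$
\nabla^2f=\frac1m\sum_a\ell_a''\,\nabla\bar N_a\nabla\bar N_a^\top+\frac1m\sum_a\ell_a'\,\nabla^2\bar N_a. \tag{24}
$$

Each $\nabla^2\bar N_a$ is block diagonal, with one block per neuron, and has zero diagonal. We give two choices of $\Gamma$ in (4).

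*First choice.* Take $\Gamma=D(x)$, whose trace is $\eta n$. The second term of (24) contributes nothing. By Lemma 2 and concavity in the $V_i$, (4) holds with

$$
\Lambda_1=\frac{C\beta}n\Big(\eta^{-1/2}+\frac dm\min(\eta^{-1},d)\Big).
$$

For $\tanh$ we can take $\Lambda_1=\beta/n$.

*Second choice.* Suppose $\eta\ge4\sqrt\alpha$. Let $\mathcal I=\{i:V_i\ge\eta d/2\}$, and form $D'$ from $D(x)$ by setting the blocks outside $\mathcal I$ to zero. Then $\operatorname{tr}D'\ge\eta n/2$. Since $\alpha\ge1/d$, we also have $V_i\ge\sqrt d$ for $i\in\mathcal I$.

Let $\Pi$ be the orthogonal projection onto the span of the $m$ vectors $D'^{1/2}\nabla\bar N_a$. Set

$$
Q=D'^{1/2}\Pi D'^{1/2},\qquad\Gamma=D'-Q .
$$

Then $0\preceq\Gamma\preceq D(x)$ and $\operatorname{tr}Q\le m\le\eta n/4$. Hence $\operatorname{tr}\Gamma\ge\eta n/4$.

The first term of (24) is orthogonal to $\Gamma$, and the second is orthogonal to $D'$. The diagonal blocks $Q_i$ of $Q$ satisfy $0\preceq Q_i\preceq D(x_i)$. Lemma 3 and the Cauchy–Schwarz inequality give

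$$
\langle\nabla^2f,\Gamma\rangle\le\frac C{\sqrt k\,\eta d}\sum_{i\in\mathcal I}H(Q_i)\le\frac{C\,(k+\sqrt{km}+\sqrt{dm})}{\sqrt k\,\eta d}\le\frac{C\sqrt\alpha}\eta ,
$$

where the last step uses $k\le d\le m$. Thus (4) holds with $\Lambda_2=C\sqrt\alpha/(\eta^2n)$. For $\tanh$, the same argument needs only $\eta\ge4\alpha$ and gives $\Lambda_2=C\sqrt\alpha/(\eta n)$.

**Integration.** For (a), put $\eta_0=4\alpha^{1/3}\beta^{-2/3}$, which is at least $4\sqrt\alpha$. Use $\Lambda=\Lambda_1$ for $\eta<\eta_0$ and $\Lambda=\min(\Lambda_1,\Lambda_2)$ otherwise. This profile is nonincreasing, and

$$
\int_0^n\Lambda\le C\Big(\beta\sqrt{\eta_0}+\beta\frac{d\log d}m+\frac{\sqrt\alpha}{\eta_0}\Big)\le C\Big(\beta^{2/3}\alpha^{1/6}+\beta\frac{d\log d}m\Big).
$$

For (b), take $\eta_0=4\alpha$. Then

$$
\int_0^n\Lambda\le C\big(\beta\alpha+\sqrt\alpha\log(e/\alpha)\big)\le C\sqrt\alpha\log(e/\alpha).
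$$

Every partial derivative of $M$ is bounded by $1$ on the cube, so $L$ is polynomial in $n$. Apply Theorem 1 with $\min(\delta,1/n)$ in place of $\delta$. Its additive error is absorbed in the stated bounds. $\square$

## C Appendix: Proof of Corollary 1

Set $x_i(0)=\sqrt d\,w_i/\sqrt{1+\|w_i\|^2}$. This point lies in the cube, and

$$
V_i=\frac d{1+\|w_i\|^2}\ge\frac d2,\qquad\frac{x_i(0)}{\sqrt{V_i}}=w_i .
$$

We first show, using only Lemma 1(i), that

$$
\widehat{\mathbb E}\,|\bar N(x(0);\xi)-N_{\rm real}(w;\xi)|\le C\sqrt k/d. \tag{25}
$$

Fix a neuron, and put $y=\langle x,\xi\rangle$ and $y'=\langle Dx,\xi\rangle$. For $\theta$ below a small universal constant, expanding $\log\phi_j$ gives

$$
\Phi_\theta=\exp\big(\mathrm i\theta y-\theta^2V/2+\mathrm i\theta^3y'/3+O(d\theta^4)\big),
$$

with a universal implied constant. Since $V\ge d/2$,

$$
\big|\Phi_\theta-e^{\mathrm i\theta y-\theta^2V/2}\big|\le C(\theta^3|y'|+d\theta^4)e^{-\theta^2V/4}.
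$$

Insert this in (23) with $u=0$, which belongs to $\mathcal U$ because $d$ is odd. Replacing $1/\sin\theta$ by $1/\theta$ costs $C/d$, and the remaining ranges of $\theta$ contribute at most $Ce^{-cd}$. Moreover,

$$
\frac2\pi\int_0^\infty\frac{\sin\theta y}\theta\,e^{-\theta^2V/2}\,d\theta=\operatorname{erf}\big(y/\sqrt{2V}\big).
$$

The error of the neuron is therefore at most $C(|y'|d^{-3/2}+d^{-1})$. Lemma 1(i) gives $\widehat{\mathbb E}|y'|\le C\sqrt d$. Summing over the neurons proves (25).

Now apply Theorem 2(a) with

$$
\ell_a(t)=\sqrt{(t-N_{\rm real}(w;\xi_a))^2+\beta^{-2}},\qquad\beta=\min\Big\{\alpha^{-1/10},\sqrt{m/(d\log d)}\Big\}.
$$

These losses satisfy the derivative bounds. The left side of (3) is at most $f(b)$, while $f(x(0))\le\beta^{-1}+C\sqrt k/d$ by (25). Since $\sqrt k/d\le\sqrt\alpha$, Theorem 2(a) gives (3). $\square$

## D Appendix: Proof of Theorem 3

The given real network corresponds in Appendix C to $x_i=\frac12\mathbf 1$. By (25), it suffices to prove the lower bound for

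$$
g(\xi)=N(b;\xi)-\sqrt k\,M(\tfrac12\mathbf 1;\xi).
$$

In this appendix, $c_i\in[-1,1]$ are the output weights of the competing binary network.

**A rank obstruction.** The Fourier–Walsh coefficients of the majority function depend only on the degree. Those of degrees one and three have magnitudes of order $d^{-1/2}$ and $d^{-3/2}$ (O'Donnell, 2014, Theorem 5.19).

Let $\lambda$ be the $L^2$ norm, under the uniform distribution, of the part $g^{\le3}$ of $g$ of degree at most three. For distinct $j,l,p$, put

$$
A_j=\sum_ic_ib_{ij}-\frac k2,\qquad A_{jlp}=\sum_ic_ib_{ij}b_{il}b_{ip}-\frac k8 .
$$

Parseval's identity gives

$$
\sum_jA_j^2\le C\lambda^2kd,\qquad\sum_{j,l,p}A_{jlp}^2\le C\lambda^2kd^3. \tag{26}
$$

Consider the symmetric matrix

$$
Z=\sum_ic_i\frac{\langle b_i,\mathbf 1\rangle}d\,b_ib_i^\top-\frac{k(d+6)}{8d}\,\mathbf 1\mathbf 1^\top .
$$

Its rank is at most $k+1\le d/2$. For $j\ne l$,

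$$
Z_{jl}=\frac1d\Big(A_j+A_l+\sum_{p\ne j,l}A_{jlp}\Big).
$$

By (26) and the Cauchy–Schwarz inequality, $\sum_{j\ne l}Z_{jl}^2\le C\lambda^2kd^2$.

All diagonal entries of $Z$ equal

$$
q=\frac k2-\frac{k(d+6)}{8d}+\frac1d\sum_jA_j\ge\frac k4-C\lambda\sqrt k .
$$

If $\lambda$ is below a sufficiently small universal constant, then $q\ge k/8$. The inequality $\|Z\|_F^2\ge(\operatorname{tr}Z)^2/\operatorname{rank}Z$ then gives

$$
\sum_{j\ne l}Z_{jl}^2\ge d^2q^2\Big(\frac1{k+1}-\frac1d\Big)\ge c\,kd^2 .
$$

In either case, $\lambda\ge c$.

**From $L^2$ to $L^1$.** For $p\ge2$, hypercontractivity gives $\|g^{\le3}\|_p\le(p-1)^{3/2}\lambda$ (O'Donnell, 2014, Theorem 9.21). By Hölder's inequality,

$$
\lambda^2=\mathbb E[g\,g^{\le3}]\le\|g\|_1^{1-1/p}\|g\|_\infty^{1/p}(p-1)^{3/2}\lambda .
$$

Take $p=\log d$ and use $\|g\|_\infty\le2\sqrt k\le d$. This yields $\|g\|_1\ge c(\log d)^{-3/2}$ for every competing network.

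**From the population to the sample.** Symmetrization, contraction and the sub-Gaussian maximal inequality over the $2^d$ binary neurons give

$$
\mathbb E\sup_{b,(c_i)}\big(\|g\|_1-\widehat{\mathbb E}|g|\big)\le2\sqrt k\;\mathbb E\max_{b'\in\{\pm1\}^d}\Big|\frac1m\sum_a\varepsilon_a\operatorname{sign}\langle b',\xi_a\rangle\Big|\le C\sqrt{n/m}.
$$

Suppose $m\ge Cn\log^3d$ with $C$ sufficiently large. By Markov's inequality, with probability at least $0.995$ this supremum is at most half of the population lower bound. Intersect this event with that of Lemma 1. The error $C\sqrt k/d$ in (25) is negligible for $d\ge C$, which completes the proof. $\square$
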